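\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Reopening the Effective Trade Market:\\ The Number of Sessions Needed to Reach a Walrasian Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riane's Effective Trade Model, each consumer sells at most one good at equilibrium, and both welfare theorems fail. We ask how many times such a market must open before a Walrasian allocation can be reached, when every session is an equilibrium for the current holdings. We assume that utilities are additively separable, concave and strictly increasing, and that the $L$ goods are measured in units of equal Walrasian value. We prove that $\frac{L(L-1)}{2}+O(L\log L)$ suitably chosen sessions always suffice, whatever the number of consumers, and that some Cobb--Douglas economies require at least $\frac{L(L-1)}{2}$. If one good has constant marginal utility and every consumer holds more of it than its purchases cost, $L-1$ sessions suffice. Without separability, the Walrasian allocation may be unreachable.
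\end{abstract}

\noindent\textbf{Keywords}: Effective trade -- Retrading -- Barter -- Money -- Walrasian allocation -- Cycle decomposition.

\noindent\textbf{JEL Classification}: C62 -- C72 -- D51 -- D61 -- E40

\section{Introduction}

The Effective Trade Model of Riane \cite{Riane} describes a market without an auctioneer. Each consumer posts its own prices and makes proposals to each partner, and a transaction takes place only as far as both sides agree to it. The equilibria of this game have a rigid form: a seller offers a single good, and goods change hands one for one. A consumer whose Walrasian plan involves selling two goods therefore cannot carry it out.

This obstruction concerns a single opening of the market. A consumer who sells wheat today can sell wine tomorrow. It is natural to ask whether the Walrasian allocation can be recovered by letting the market reopen and, if so, \emph{how many sessions this takes}.

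With $L$ goods, a consumer may have $L-1$ goods to sell, so one might expect about $L$ sessions. But purchases must be paid for within the session, and nobody accepts a good that it values less than the good it gives up. The choices of the sellers must therefore fit together along cycles. With $n$ consumers, the classical decomposition of a flow into cycles gives a schedule of about $nL$ sessions, which suggests instead that a large population may be very slow to serve.

Several lines of research study how an allocation is brought about by successive exchanges. Starr \cite{Starr1972} and Ostroy and Starr \cite{OstroyStarr} fix equilibrium prices and ask whether pairwise trades of equal value can fulfil all excess demands. A round in which each pair meets once is enough under central direction or with a money, whereas decentralized barter may only converge in the limit \cite{Starr1976}. Feldman \cite{Feldman}, Madden \cite{Madden}, and Goldman and Starr \cite{GoldmanStarr} ask when improving exchanges within small groups lead to a Pareto optimum. Eckalbar \cite{Eckalbar} compares money and barter as ways of converging to the competitive allocation. Deride, Jofr\'e and Rockafellar \cite{DJR} prove that voluntary bilateral sales against money converge to a Pareto optimum, in general not the Walrasian one. In strategic market games, Dubey, Sahi and Shubik show that repeated trade overcomes a shortage of liquidity \cite{DSS1993}, and they characterize the monetary mechanism by its low complexity \cite{DSS2018}.

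Our question differs from each of these. In \cite{Starr1972,OstroyStarr,Starr1976}, traders exchange whole bundles and an exchange need not benefit them; here, each seller offers one good and each session is a Nash equilibrium. The works on improving exchanges concern the outcome of a process, while we seek its minimal length. In \cite{DSS1993} the binding constraint is liquidity, and in \cite{DSS2018} time is the number of steps one trader needs to convert one good into another. Here the delay comes from coordinating all the traders. Since a session may involve many consumers, our results do not settle the question, recalled in \cite{DJR}, of reaching a Walrasian allocation by improving trades between two consumers at a time.

We work with additively separable concave utilities, a class that contains the Cobb--Douglas and CES families, and we measure goods in units of equal Walrasian value. Consumers look only at the current session, and the sequence of equilibria may be selected with full knowledge of the economy. For $n\ge L$, we show that the worst-case number of sessions is
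\[
\frac{L(L-1)}{2}+O(L\log L),
\]
uniformly in $n$. To our knowledge, neither a bound independent of the population nor a quadratic lower bound was known for this problem. The leading term is the number of exchange ratios that Jevons \cite{Jevons} counted against barter. His count for a monetary economy, $L-1$, reappears as the number of sessions when a good with constant marginal utility is held in sufficient quantity.

The upper bound does not come from opening one market for each pair of goods, since there need be no double coincidence of wants. We rearrange the planned trades until no consumer appears twice on a cycle of goods. A dimension count then shows that all but $\binom{L-1}{2}$ of the cycles are two-good swaps, of which each consumer takes part in fewer than $L$. These swaps are run in parallel, by an adaptation of the majority scheme that Upfal and Wigderson \cite{UW} designed for shared memory.

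The paper has three parts:
\begin{enumerate}
\item Section \ref{sec:model} defines repeated sessions and states the main theorem.
\item Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds.
\item Section \ref{sec:three} solves the case of three goods exactly, and Section \ref{sec:money} introduces money.
\end{enumerate}

\section{The consumer problem with repeated sessions}\label{sec:model}

Consider an economy $\mathcal E=(w^i,u^i)_{1\le i\le n}$ with $n\ge2$ consumers, $L\ge2$ goods and endowments $w^i\in\R^L_{++}$. We write $e_k$ for the $k$th unit vector, $\one=(1,\dots,1)$, and $P$ for the unit simplex of $\R^L$. The economy is \textbf{separable} if
\begin{equation}\label{eq:sep}
u^i(x)=\sum_{k=1}^L v^i_k(x_k),
\end{equation}
where each $v^i_k:\R_+\to\R\cup\{-\infty\}$ is continuous, concave and strictly increasing. The value $-\infty$ can occur only at $0$, and is allowed in order to include the logarithm. Economies are separable unless stated otherwise.

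We recall the equilibrium notion of \cite{Riane}, taking the upper bounds placed there on holdings and proposals to be non-binding. At equilibrium the proposals of two partners coincide. A profile is thus described by prices $p^i\in P$ and by the bundles $q_{ij}\in\R^L_+$ that $i$ delivers to $j\ne i$. Given current holdings $y=(y^i)_i$, consumer $i$ may choose any price $\tilde p^i\in P$ and any reduced trades $0\le\tilde q_{ij}\le q_{ij}$, $0\le\tilde q_{ji}\le q_{ji}$, subject to
\begin{equation}\label{eq:budget}
\sum_{j\ne i}p^j\cdot\tilde q_{ji}\le\tilde p^i\cdot\sum_{j\ne i}\tilde q_{ij},
\qquad
\tilde y^i=y^i+\sum_{j\ne i}(\tilde q_{ji}-\tilde q_{ij})\ge0 .
\end{equation}
The profile $(p,q)$ is a \textbf{transaction equilibrium} if, for every $i$, the price and trades that it assigns to $i$ satisfy \eqref{eq:budget} and maximize $u^i(\tilde y^i)$ among these choices.

\begin{definition}[\textbf{Session}]
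A \textbf{session} from $y$ to $y'$ is a transaction equilibrium for the holdings $y$ whose final holdings are $y'$. In a sequence of sessions, the first starts from $w$, and each of the others starts where the previous one ends.
\end{definition}

A consumer can always refuse to trade, so its utility never decreases along a sequence of sessions, and in particular remains finite. Autarky is always a session.

\begin{definition}[\textbf{Elementary trades}]
An $n\times L$ matrix $d=(d^i_k)$ is \textbf{balanced} if all its row sums and column sums vanish. It is \textbf{elementary} if, in addition, each row $d^i$ has at most one negative entry. It is \textbf{conformal} to a matrix $z$ if $d^i_kz^i_k>0$ whenever $d^i_k\neq0$.
\end{definition}

The first part of the next proposition restates the specialization of sellers and the one-for-one terms of trade found in \cite{Riane}. We include the short proof.

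\begin{proposition}[\textbf{Necessary conditions}]\label{prop:nec}
Consider a session from $y$ to $y'=y+d$, with finite utilities.
\begin{enumerate}
\item The matrix $d$ is elementary.
\item If $y'^i\in\R^L_{++}$, $u^i$ is differentiable at $y'^i$, and $d^i_k<0<d^i_l$, then $\partial_lu^i(y'^i)\ge\partial_ku^i(y'^i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $S^i=\sum_jq_{ij}$ be the sales of $i$ and $c^i=\sum_jp^j\cdot q_{ji}$ its expenditure. Then
\begin{equation}\label{eq:chain}
c^i\le p^i\cdot S^i\le\max_kS^i_k\le\one\cdot S^i .
\end{equation}
Suppose that $c^i<\one\cdot S^i$, and let $i$ post the price $e_k$, where $k$ maximizes $S^i_k$. If $i$ sells another good, it can cancel that sale. Otherwise $c^i<S^i_k$, and it can sell slightly less of good $k$. In both cases it keeps its purchases and its utility strictly increases, a contradiction.

Hence equality holds throughout \eqref{eq:chain}: a seller sells one good, at price one. Every traded unit therefore costs one, and $c^i=\one\cdot S^i$ says that $i$ buys as many units as it sells. So $d^i$ has sum zero and at most one negative entry. The column sums vanish because goods are conserved.

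2. The consumer may reduce a purchase of $l$ and a sale of $k$ by the same small amount, and this cannot increase its utility.
\end{proof}

By part 1, the number of units $\one\cdot y^i$ held by a consumer never changes. Let $(\bar p,\bar x)$ be a Walrasian equilibrium, with net trades $z^i=\bar x^i-w^i$. Then $\bar x$ can be reached only if $\one\cdot z^i=0$ for all $i$. When the $z^i$ span the hyperplane orthogonal to $\bar p$, this forces $\bar p$ to be proportional to $\one$.

We therefore use \textbf{Walrasian units}, in which $\bar p=\one$. Such units exist because $\bar p\in\R^L_{++}$, and choosing them amounts to choosing the reference bundle in the price normalization discussed in \cite{Riane}. The matrix $z$ is then balanced.

\begin{definition}[\textbf{Trading time}]
Let $\tau(\mathcal E,\bar x)$ be the least length of a sequence of sessions ending at $\bar x$. Let $T(n,L)$ be the supremum of $\tau(\mathcal E,\bar x)$ over all separable economies with $n$ consumers and $L$ goods, and all allocations $\bar x$ that are Walrasian at the prices $\one$.
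\end{definition}

\begin{theorem}[\textbf{Number of sessions}]\label{thm:main}
Let $m=\min(n,L)$ and $N_L=16L\,(2\lceil\log_2L\rceil+3)$. Then
\begin{equation}\label{eq:main}
(m-1)\Big(L-\frac m2\Big)\ \le\ T(n,L)\ \le\ \min\Big\{(m-1)(L-1),\ \binom{L-1}{2}+N_L\Big\},
\end{equation}
and the lower bound already holds for Cobb--Douglas economies. In particular, uniformly in $n\ge L$,
\[
\frac{L(L-1)}2\ \le\ T(n,L)\ \le\ \frac{L(L-1)}2+O(L\log L).
\]
\end{theorem}

The two sides of \eqref{eq:main} are always within a factor two, and their ratio also tends to one when $n/L\to0$. The second upper bound improves on the first only for large $L$; we have not optimized its constants.

To construct sessions we use the following criterion. By Theorem \ref{thm:convex}, there is $\lambda^i\ge0$ such that $\bar x^i$ maximizes $u^i(x)-\lambda^i\,\one\cdot x$ on $\R^L_+$. By \eqref{eq:sep}, the concave function
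\begin{equation}\label{eq:phi}
\varphi^i_k(t)=v^i_k(t)-\lambda^it
\end{equation}
is maximal at $\bar x^i_k$. It is thus non-decreasing on $[0,\bar x^i_k]$ and non-increasing on $[\bar x^i_k,\infty)$.

\begin{proposition}[\textbf{Sufficient conditions}]\label{prop:suf}\ 
\begin{enumerate}
\item Let $d$ be elementary, $y\ge0$ and $y'=y+d\ge0$. Suppose that $\varphi^i_k$ is non-increasing on $[y'^i_k,\infty)$ whenever $d^i_k<0$, and non-decreasing on $[0,y'^i_k]$ whenever $d^i_k>0$. Then there is a session from $y$ to $y'$.
\item If $z$ is a sum of $t$ elementary matrices conformal to $z$, then $\tau(\mathcal E,\bar x)\le t$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A consumer with $d^i_k<0$ posts the price $e_k$ and sells $-d^i_k$ units of good $k$. It divides them among the consumers $j$ with $d^j_k>0$, in proportion to $d^j_k$. Consumers with $d^i=0$ post any price. This profile satisfies \eqref{eq:budget} and leads to $y'$.

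Let $\tilde y^i$ result from a deviation of $i$. Trades can only be reduced, so $\tilde y^i_k\ge y'^i_k$ for the good sold, $\tilde y^i_k\le y'^i_k$ for the goods bought, and $\tilde y^i_k=y'^i_k$ otherwise. Hence $\varphi^i_k(\tilde y^i_k)\le\varphi^i_k(y'^i_k)$ for every $k$. A unit bought costs one and a unit sold earns at most one, so $\one\cdot\tilde y^i\le\one\cdot y^i=\one\cdot y'^i$. Therefore
\[
u^i(\tilde y^i)=\sum_k\varphi^i_k(\tilde y^i_k)+\lambda^i\,\one\cdot\tilde y^i\le\sum_k\varphi^i_k(y'^i_k)+\lambda^i\,\one\cdot y'^i=u^i(y'^i).
\]

2. Execute the $t$ matrices in any order. Each holding moves monotonically from $w^i_k$ to $\bar x^i_k$. It stays at or above $\bar x^i_k$ for a good that is sold, and at or below $\bar x^i_k$ for a good that is bought. Part 1 thus applies at every step.
\end{proof}

\begin{remark}[\textbf{Separability cannot simply be dropped}]\label{rem:nonsep}
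Take $n=2$, $L=3$, $w^1=w^2=(3,3,3)$, $z^1=(1,-2,1)=-z^2$ and $\bar x=w+z$. With $g^1=(0,1,3)$ and $g^2=(0,2,3)$, let
\[
u^i(x)=\one\cdot x-\tfrac14\sqrt{1+\big(g^i\cdot(x-\bar x^i)\big)^2}.
\]
These utilities are smooth, concave and strictly increasing, and $(\one,\bar x)$ is a Walrasian equilibrium. Since $g^i\cdot z^i=1$, both consumers strictly prefer $\bar x$ to $w$, and $\nabla u^i(w^i)=\one+g^i/(4\sqrt2)$. Both thus rank the goods in the same strict order at the margin.

Part 1 of Proposition \ref{prop:nec} uses only strict monotonicity. It shows that a session with non-zero net trades $d^1=-d^2$ is a swap of one good for another. By concavity, one of the two consumers loses from any such swap at $w$. The economy therefore never leaves $w$.
\end{remark}

\section{Scheduling of trades}\label{sec:upper}

By Proposition \ref{prop:suf}, the upper bound in Theorem \ref{thm:main} follows from a statement in which preferences play no role.

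\begin{theorem}[\textbf{Decomposition of balanced trades}]\label{thm:dec}
Every balanced $n\times L$ matrix $z$ is a sum of at most
\[
\min\Big\{(n-1)(L-1),\ (L-1)^2,\ \binom{L-1}2+N_L\Big\}
\]
elementary matrices conformal to $z$.
\end{theorem}

\subsection{Cycles of goods}

Let $A_i=\{k: z^i_k<0\}$ and $B_i=\{l: z^i_l>0\}$ be the goods that $i$ sells and buys. A \textbf{plan} of $i$ is a non-negative $L\times L$ matrix $f^i$, supported on $A_i\times B_i$, such that
\begin{equation}\label{eq:plan}
\sum_lf^i_{kl}=-z^i_k\quad(k\in A_i),\qquad\sum_kf^i_{kl}=z^i_l\quad(l\in B_i).
\end{equation}
The entry $f^i_{kl}$ is the quantity of good $k$ that $i$ exchanges for good $l$. Plans exist because $\one\cdot z^i=0$.

The columns of $z$ sum to zero, so $F=\sum_if^i$ is a circulation on the complete directed graph whose vertices are the goods. By Theorem \ref{thm:flow}, there are weights $\theta_C\ge0$ such that
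\begin{equation}\label{eq:cyc}
\sum_if^i=\sum_C\theta_C\,\chi_C .
\end{equation}
Here $C$ ranges over the simple directed cycles of length at least two, and $\chi_C$ is the indicator of the arcs of $C$. A cycle is \textbf{short} if it has length two, and \textbf{long} otherwise. We identify a short cycle with a pair of goods.

The pairs $(f,\theta)$ consisting of plans and non-negative weights that satisfy \eqref{eq:cyc} form a non-empty bounded polyhedron $Q$. We fix a \emph{vertex} of $Q$ that maximizes
\begin{equation}\label{eq:obj}
2\sum_{C\text{ short}}\theta_C+\sum_{C\text{ long}}\theta_C .
\end{equation}
A cycle is \textbf{used} if $\theta_C>0$. Let $D$ and $R$ be the numbers of used short and long cycles. Let $H_i$ be the set of arcs on which $f^i$ is positive. Choose a spanning forest of the undirected graph underlying $H_i$; it has at most $L-1$ edges. Call the other arcs of $H_i$ the \textbf{surplus arcs} of $i$, and let $\xi_i$ be their number.

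\begin{proposition}[\textbf{Structure of optimal plans}]\label{prop:struct}\ 
\begin{enumerate}
\item For every $i$, a used cycle contains at most one arc of $H_i$.
\item If $F_{kl}>0$ and $F_{lk}>0$, the short cycle $\{k,l\}$ is used.
\item $R+\sum_i\xi_i\le\binom{L-1}2$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Suppose that a used cycle $C$ contains distinct arcs $(k,l)$ and $(k',l')$ of $H_i$. The four goods are distinct, since $C$ is simple and $A_i\cap B_i=\emptyset$. In particular $C$ is long. Replacing these two arcs by $(k,l')$ and $(k',l)$ splits $C$ into two cycles. The first, $C_1$, follows $C$ from $l$ to $k'$ and returns to $l$. The second, $C_2$, follows $C$ from $l'$ to $k$ and returns to $l'$.

For small $\delta>0$, subtract $\delta$ from $f^i_{kl}$, $f^i_{k'l'}$ and $\theta_C$, and add $\delta$ to $f^i_{kl'}$, $f^i_{k'l}$, $\theta_{C_1}$ and $\theta_{C_2}$. The new arcs lie in $A_i\times B_i$, and \eqref{eq:plan} and \eqref{eq:cyc} still hold. The objective \eqref{eq:obj} increases by at least $\delta$, a contradiction.

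2. Otherwise there are distinct used long cycles $C$ and $C'$ containing $(k,l)$ and $(l,k)$ respectively. The circulation $\chi_C+\chi_{C'}-\chi_{\{k,l\}}$ is non-negative, integral and non-zero, so it is a sum of one or more cycle indicators. Replace a small weight $\delta$ of $C$ and of $C'$ by a weight $\delta$ of $\{k,l\}$ and of each cycle in this sum. The objective increases by at least $(2+1-2)\delta$, a contradiction.

3. Let $V$ be the vector space of pairs $(g,\eta)$ of the following form: each $g^i$ is a real matrix supported on $H_i$ with zero row and column sums, and $\eta$ is a real vector indexed by the used cycles. All arcs of $H_i$ go from $A_i$ to $B_i$, so the admissible $g^i$ are exactly the real circulations on $H_i$. By Theorem \ref{thm:flow},
\[
\dim V=\sum_i\xi_i+R+D .
\]
Let $Z$ be the space of real circulations supported on the arcs where $F$ is positive. The linear map
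\[
V\to Z,\qquad(g,\eta)\mapsto\sum_ig^i-\sum_C\eta_C\chi_C
\]
is injective. Indeed, a non-zero element of its kernel would give $(f,\theta)\pm\delta(g,\eta)\in Q$ for small $\delta$, whereas $(f,\theta)$ is a vertex.

To bound $\dim Z$, send $h\in Z$ to $h-h^\top$. The image consists of antisymmetric matrices with zero row sums. Such a matrix is determined by its upper left block of order $L-1$, so the image has dimension at most $\binom{L-1}2$. The kernel consists of symmetric matrices supported on the pairs with $F_{kl}>0$ and $F_{lk}>0$. By part 2, it has dimension at most $D$. Hence
\[
\sum_i\xi_i+R+D\le\dim Z\le\binom{L-1}2+D .\qedhere
\]
\end{proof}

\subsection{Simultaneous swaps}

There may be as many as $\binom L2$ short cycles, and we now run most of them in parallel. The difficulty is that two partners must be available in the same session, while each has other goods to sell to other partners.

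We assign to each pair of goods a short list of sessions, and ask every consumer concerned to reserve a majority of that list. Two majorities always meet. The idea, and the random construction of the lists, come from Upfal and Wigderson \cite{UW}; we prove the version that we need.

\begin{proposition}[\textbf{A market calendar}]\label{prop:cal}
Let $r=\lceil\log_2L\rceil+2$. One can assign to each pair of goods $C$ a set $\Lambda_C\subseteq\{1,\dots,N_L\}$, of size at most $2r-1$, with the following property. For every family $\mathcal S$ of at most $L$ pairs, there are pairwise disjoint sets $\Lambda'_C\subseteq\Lambda_C$, $C\in\mathcal S$, each of size $r$.
\end{proposition}

\begin{proof}
Put $c=2r-1$, so that $N_L=16cL$. Form each $\Lambda_C$ from $c$ uniform draws in $\{1,\dots,N_L\}$, all draws being independent.

Fix a family of $s$ pairs, $1\le s\le L$, and reveal its $cs$ draws one at a time. Conditionally on the past, a draw repeats an earlier value with probability at most $cs/N_L\le1/16$. If the union of the $s$ lists has fewer than $rs$ elements, at least $(r-1)s$ draws are repetitions. A union bound over the positions of these draws shows that this has probability at most
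\[
2^{cs}\,16^{-(r-1)s}=2^{(3-2r)s}\le(2L^2)^{-s}.
\]
There are at most $(L^2/2)^s$ families of size $s$, and $\sum_{s\ge1}4^{-s}<1$. Hence there are lists for which every family of $s\le L$ pairs has a union of size at least $rs$. For a given $\mathcal S$, apply Hall's Theorem \ref{thm:hall} to $r$ copies of each list $\Lambda_C$, $C\in\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
For each used cycle $C$, define the matrix $d_C$ by its rows
\begin{equation}\label{eq:dC}
d_C^i=\theta_C\sum_{(k,l)\in C}\frac{f^i_{kl}}{F_{kl}}\,(e_l-e_k).
\end{equation}
By part 1 of Proposition \ref{prop:struct}, this sum has at most one non-zero term. Moreover, $\sum_id^i_C=\theta_C\sum_{(k,l)\in C}(e_l-e_k)=0$. So $d_C$ is elementary and conformal to $z$. By \eqref{eq:cyc} and \eqref{eq:plan},
\[
\sum_Cd_C^i=\sum_{k,l}f^i_{kl}(e_l-e_k)=z^i .
\]
The number of terms is $R+D\le\binom{L-1}2+\binom L2=(L-1)^2$.

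Balanced matrices form a space of dimension $(n-1)(L-1)$. By Theorem \ref{thm:convex}, $z$ is also a positive combination of at most $(n-1)(L-1)$ of the $d_C$. Positive multiples of $d_C$ remain elementary and conformal, so the first two bounds are proved.

For the third, call a used short cycle \textbf{ordinary} if it contains no surplus arc of any consumer. At most $\sum_i\xi_i$ used short cycles are not ordinary. We keep one matrix $d_C$ for each of these and for each used long cycle. By part 3 of Proposition \ref{prop:struct}, this makes at most $\binom{L-1}2$ matrices.

Let $\mathcal S_i$ be the family of ordinary cycles that contain an arc of $H_i$. Such an arc belongs to the forest of $i$, and distinct short cycles have no arc in common. Hence $|\mathcal S_i|\le L-1$. Proposition \ref{prop:cal} gives each consumer $i$ pairwise disjoint sets $\Lambda^i_C\subseteq\Lambda_C$, $C\in\mathcal S_i$, of size $r$.

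For an ordinary cycle $C=\{k,l\}$, the matrix $d_C$ is a sum of bilateral swaps. For each $i$ with $f^i_{kl}>0$ and each $j$ with $f^j_{lk}>0$, consumer $i$ gives $j$ the quantity
\[
\theta_C\,\frac{f^i_{kl}}{F_{kl}}\,\frac{f^j_{lk}}{F_{lk}}
\]
of good $k$ and receives the same quantity of good $l$. Since $|\Lambda_C|\le2r-1$, the sets $\Lambda^i_C$ and $\Lambda^j_C$ intersect. Assign the swap to an index in their intersection.

Now add up the swaps assigned to a given index. The resulting matrix is balanced and conformal to $z$. The sets $\Lambda^i_C$ of consumer $i$ are disjoint, so all its swaps at this index concern one pair of goods. They all go in the same direction, since $A_i\cap B_i=\emptyset$. The matrix is therefore elementary. The ordinary cycles thus require at most $N_L$ further matrices.
\end{proof}

\begin{remark}[\textbf{Foresight}]
These schedules also resist deviations planned over several sessions, as long as the others keep their prices and proposals. A deviator pays one for each unit bought and earns at most one for each unit sold. Its final bundle thus lies in its Walrasian budget set, where $\bar x^i$ is optimal. The lower bounds below, in contrast, rely on each session being an equilibrium on its own.
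\end{remark}

\section{Economies in which trade is slow}\label{sec:lower}

An arbitrary sequence of sessions need not be conformal. A consumer may accept a good in order to improve its current bundle and sell it again later. A lower bound must rule out shortcuts of this kind.

Given positive allocations $w$ and $\bar x$ such that $\bar x-w$ is balanced, we use the Cobb--Douglas utilities
\begin{equation}\label{eq:CD}
u^i(x)=\sum_k\bar x^i_k\log x_k .
\end{equation}
Since $\nabla u^i(\bar x^i)=\one$, the pair $(\one,\bar x)$ is a Walrasian equilibrium. Holdings remain positive along every sequence of sessions, because utilities remain finite. We write $\rho^i_k(y)=y^i_k/\bar x^i_k$, so that $\partial_ku^i(y^i)=1/\rho^i_k(y)$.

\begin{definition}[\textbf{Collector}]
Fix $\varepsilon\in(0,1)$. A consumer with utility \eqref{eq:CD} is a \textbf{collector} of good $j$, and is indexed by $j$, if
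\begin{equation}\label{eq:coll}
\bar x^j_l=\varepsilon w^j_l\quad(l\ne j),\qquad\bar x^j_j=w^j_j+(1-\varepsilon)\sum_{l\ne j}w^j_l .
\end{equation}
\end{definition}

\begin{proposition}[\textbf{No accumulation}]\label{prop:cap}
Under \eqref{eq:CD}, the following hold along every sequence of sessions.
\begin{enumerate}
\item If a session from $y$ to $y'$ lowers the holding of good $k$ of consumer $i$ and raises its holding of good $l$, then $\rho^i_l(y')\le\rho^i_k(y')$.
\item For each $i$, the quantity $\max_k\rho^i_k$ never increases.
\item A collector $j$ never holds more than $w^j_l$ units of a good $l\ne j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 is part 2 of Proposition \ref{prop:nec}. If the holding of a good $l$ rises, that of some good $k$ falls, and then $\rho^i_l(y')\le\rho^i_k(y')<\rho^i_k(y)$. This proves part 2. For a collector, the initial maximum is $1/\varepsilon$, so that $y^j_l\le\bar x^j_l/\varepsilon=w^j_l$ for $l\neq j$.
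\end{proof}

\subsection{A merchant and its customers}

Let $J$ be a non-empty set of goods. A \textbf{merchant economy} has one collector for each $j\in J$ and one further consumer, the merchant, indexed by $0$. The merchant has the utility \eqref{eq:CD} with $\bar x^0=w^0-\sum_{j\in J}(\bar x^j-w^j)$, where $w^0$ is large enough for $\bar x^0$ to be positive. For $j\in J$, put
\[
a_j=\max_{l\ne j}w^j_l,\qquad b_j=\sum_{h\in J\setminus\{j\}}w^h_j .
\]
By \eqref{eq:coll}, the net quantity of good $j$ that the merchant must release is
\begin{equation}\label{eq:release}
w^0_j-\bar x^0_j=(1-\varepsilon)\Big(\sum_{l\ne j}w^j_l-b_j\Big).
\end{equation}

\begin{proposition}[\textbf{The merchant's bottleneck}]\label{prop:bottle}
Along any sequence of sessions of a merchant economy, each session lowers the merchant's stock of at most one good. If this good is $j\in J$, the stock falls by at most $a_j+b_j$.
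\end{proposition}

\begin{proof}
The first statement is part 1 of Proposition \ref{prop:nec}. By the same result, an increase in the holding of good $j$ of collector $j$ is at most the decrease in its holding of a single good $l\ne j$. By Proposition \ref{prop:cap}, this is at most $w^j_l\le a_j$. Again by Proposition \ref{prop:cap}, the other collectors together hold at most $b_j$ units of good $j$, so they absorb at most $b_j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $J=\{L-m+2,\dots,L\}$, $M=2L^2$ and $\varepsilon=1/M$. Give collector $j$ the endowment
\begin{equation}\label{eq:hard}
w^j_l=M^{-j}\quad(l<j),\qquad w^j_l=M^{-l-1}\quad(l\ge j).
\end{equation}
Since $j\ge2$, we have $a_j=M^{-j}$ and $\sum_{l\ne j}w^j_l\ge(j-1)a_j$. For $h\ne j$ we have $w^h_j\le M^{-j-1}$, so that $b_j\le\beta a_j$ with $\beta=1/(2L)$.

Consider a sequence of sessions ending at $\bar x$. Let $t_j$ be the number of sessions that lower the merchant's stock of good $j$. By \eqref{eq:release} and Proposition \ref{prop:bottle},
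\[
t_j\ \ge\ (1-\varepsilon)\,\frac{j-1-\beta}{1+\beta}
\ =\ (1-\varepsilon)\Big(j-1-\frac{j\beta}{1+\beta}\Big)
\ \ge\ (1-\varepsilon)\Big(j-\frac32\Big)\ >\ j-2,
\]
where we used $j\beta\le1/2$ and $\varepsilon j\le1/4$. Thus $t_j\ge j-1$. No session is counted for two goods, so the length of the sequence is at least
\[
\sum_{j\in J}(j-1)=(m-1)\Big(L-\frac m2\Big).
\]

This economy has $m$ consumers. If $n>m$, add consumers with utility \eqref{eq:CD} and $\bar x^i=w^i$. For them, Proposition \ref{prop:cap} gives $y^i\le w^i$, while $\one\cdot y^i=\one\cdot w^i$. Their holdings never change, and the argument is unaffected.
\end{proof}

\begin{remark}[\textbf{Other Pareto optima}]
Under \eqref{eq:CD}, $\bar x^i$ is the unique best bundle with $\one\cdot x=\one\cdot w^i$. Every reachable allocation other than $\bar x$ is therefore Pareto dominated by $\bar x$. In Walrasian units, the lower bound thus applies to reaching any Pareto optimum.
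\end{remark}

\subsection{Partial gains from trade}

The endowments \eqref{eq:hard} differ by exponentially large factors. One may wonder whether the delay only affects negligible trades. It does not: at the cost of a factor two, it persists with moderate parameters and for a fixed share of the gains.

We measure welfare by $U^j(y)=\prod_l\rho^j_l(y)^{\alpha^j_l}$, where $\alpha^j_l=\bar x^j_l/(\one\cdot\bar x^j)$. This is the representation of \eqref{eq:CD} that is homogeneous of degree one and equals one at $\bar x^j$.

\begin{proposition}[\textbf{Slow growth of welfare}]\label{prop:welfare}
For every $L\ge2$, there is a merchant economy with $s=\lfloor L/2\rfloor$ collectors and all entries of $w$ and $\bar x$ in $[L^{-3},3L]$, in which the holdings $y$ after any $t\le L^2$ sessions satisfy
\[
\frac1s\sum_{j\in J}U^j(y)\le\frac{4t}{L^2}+O\Big(\frac{\log L}L\Big).
\]
\end{proposition}

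\begin{proof}
Take $|J|=s$, $\varepsilon=1/L$ and $w^0=2L\,\one$. Give each collector one unit of every good outside $J$ and $L^{-2}$ units of every good in $J$. All entries of $w$ and $\bar x$ are in the stated range, and $a_j=1$, $b_j\le1/L$.

The collectors initially hold at most one unit of the goods of $J$ in total. By Proposition \ref{prop:bottle}, after $t$ sessions they hold at most $1+t(1+1/L)$ units of these goods. Since $\bar x^j_j\ge(1-1/L)(L-s)$,
\[
\frac1s\sum_{j\in J}\rho^j_j(y)\le\frac{1+t(1+1/L)}{(1-1/L)\,s(L-s)}=\frac{4t}{L^2}+O\Big(\frac1L\Big).
\]
Let $\alpha=\sum_{l\ne j}\alpha^j_l$, which is at most $1/L$ by \eqref{eq:coll}. Proposition \ref{prop:cap} gives $\rho^j_l\le L$ for all $l$. By the weighted inequality of arithmetic and geometric means,
\[
U^j(y)\le L^\alpha\rho^j_j(y)^{1-\alpha}\le L^{1/L}\Big(\rho^j_j(y)+\frac1L\Big).
\]
Averaging over $j$ and using $L^{1/L}=1+O(\log L/L)$ concludes the proof.
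\end{proof}

\section{Numerical example: Exchange with three goods}\label{sec:three}

Theorem \ref{thm:main} gives $T(n,2)=1$ and $T(2,L)=L-1$. For three goods and $n\ge3$, it leaves the two values $3$ and $4$. The following example decides between them, and shows that the lower bound $L(L-1)/2$ is not always exact.

Consider three collectors and no merchant, with
\[
w^1=(1,2,3),\qquad w^2=(1,1,3),\qquad w^3=(4,2,1).
\]
The numbers $w^j_l$, $l\ne j$, form a circulation on $\{1,2,3\}$, with $w^j_l$ on the arc $(j,l)$. Hence the allocation $\bar x$ of \eqref{eq:coll} clears the markets for every $\varepsilon$.

\begin{proposition}[\textbf{Three goods}]\label{prop:three}
For $\varepsilon$ small enough, this economy requires four sessions. Consequently, $T(n,3)=4$ for all $n\ge3$.
\end{proposition}

\begin{proof}
Suppose that three sessions suffice along a sequence $\varepsilon\to0$, adding autarkic sessions if necessary. Along a subsequence, the holdings $y(t)$ after $t=0,1,2,3$ sessions converge to limits $\hat y(t)$. The matrices $\hat y(t)-\hat y(t-1)$ are elementary, and $\hat y^j_l(3)=0$ for $l\ne j$.

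We claim that $\hat y^j_l(t)$ is non-increasing in $t$ for $l\ne j$. Suppose that it increases at session $t$, and let $k$ be the good whose limit holding by $j$ decreases. The same strict changes occur for small $\varepsilon$, and part 1 of Proposition \ref{prop:cap}, multiplied by $\varepsilon$, gives
\[
\frac{y^j_l(t)}{w^j_l}\le\varepsilon\,\frac{y^j_k(t)}{\bar x^j_k}.
\]
The left side has a positive limit. If $k=j$, the right side tends to zero, since $\bar x^j_j\ge1$. So $k$ is the third good, the right side equals $y^j_k(t)/w^j_k$, and $\hat y^j_k(t)>0$. The limit holdings of $k$ and $l$ must both fall to zero later, in two different sessions. Hence $t=1$. But then $\hat y^j_l(1)>w^j_l$, contrary to part 3 of Proposition \ref{prop:cap}. This proves the claim.

At each session, the decreases $\hat y^j_l(t-1)-\hat y^j_l(t)$, $l\ne j$, therefore form a non-negative circulation: the quantity of good $l$ given up by the others is the quantity received by collector $l$, which equals the quantity it gives up. At most one arc leaves each vertex, so distinct cycles of this circulation are vertex-disjoint. On three vertices, it is thus a multiple of a single cycle. It follows that $(w^j_l)_{l\ne j}$ is a non-negative combination of at most three cycles.

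Let $\sigma$ be the weight of $1\to3\to2\to1$ in such a combination. The short cycles $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ must have weights $1-\sigma$, $2-\sigma$ and $3-\sigma$, and $1\to2\to3\to1$ must have weight $1+\sigma$. Thus $0\le\sigma\le1$, and at least four of the five weights are positive, a contradiction.

Inactive consumers can be added as in Section \ref{sec:lower}, and $T(n,3)\le4$ by Theorem \ref{thm:main}.
\end{proof}

\section{Exchange with money}\label{sec:money}

In a merchant economy, a collector cannot gather its wealth into a single good and then spend it at once, because its marginal valuation of that good would fall too low. A commodity money with constant marginal utility removes this obstacle.

\begin{proposition}[\textbf{Number of sessions with money}]\label{prop:money}
Consider a separable economy in Walrasian units. Suppose that, for every $i$, the function $v^i_L$ is linear and
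\begin{equation}\label{eq:cash}
w^i_L>\sum_{k<L}\max(z^i_k,0).
\end{equation}
Then $\tau(\mathcal E,\bar x)\le L-1$, with equality if some consumer is a net seller of every good $k<L$.
\end{proposition}

\begin{proof}
By \eqref{eq:cash}, $\bar x^i_L=w^i_L-\sum_{k<L}z^i_k>0$. The linear function $\varphi^i_L$ of \eqref{eq:phi} thus has an interior maximum, and is constant.

For $k=1,\dots,L-1$, execute the elementary matrix with rows $z^i_k(e_k-e_L)$. The holdings of good $L$ remain positive by \eqref{eq:cash}, and after step $k$ consumer $i$ holds $\bar x^i_k$ units of good $k$. Each step is a session by part 1 of Proposition \ref{prop:suf}, and the last one ends at $\bar x$. Conversely, a net seller of $L-1$ goods needs at least $L-1$ sessions, by Proposition \ref{prop:nec}.
\end{proof}

The use of a sufficient stock of one commodity to settle all trades goes back to \cite{OstroyStarr}. Here, linearity ensures in addition that each step is an equilibrium.

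\section{Conclusion}

We have studied the Effective Trade Model when the market can reopen. For separable concave utilities and Walrasian units, four conclusions emerge.

\begin{itemize}
\item \textbf{Repetition makes the Walrasian allocation reachable.} A suitable sequence of at most $(L-1)^2$ transaction equilibria attains it exactly, however many consumers there are.

\item \textbf{The worst case is asymptotically one session per pair of goods.} For $n\ge L$, the worst-case trading time is $L(L-1)/2+O(L\log L)$, and it is exactly four when $L=3$.

\item \textbf{The delay affects welfare.} In some Cobb--Douglas economies, bringing the collectors to a fixed share of their Walrasian utility already takes a number of sessions proportional to $L^2$.

\item \textbf{Money makes the trading time linear.} A good with constant marginal utility, held in sufficient quantity by everyone, brings the number of sessions down to at most $L-1$.
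\end{itemize}

Two questions remain open. We do not know whether $T(n,L)=L(L-1)/2$ exactly when $n\ge L\ge4$. We also do not know how many sessions are needed when the equilibria must be selected from local information alone.

\appendix
\section{Classical results}

A real circulation on a directed graph is a real function on the arcs whose inflow equals its outflow at every vertex.

\begin{theorem}[\textbf{Circulations} \cite{AMO}]\label{thm:flow}
On a finite directed graph, every non-negative circulation is a non-negative combination of indicators of simple directed cycles. The coefficients can be taken integral if the circulation is integral. The dimension of the space of real circulations is the number of arcs outside a spanning forest of the underlying undirected graph.
\end{theorem}

\begin{theorem}[\textbf{Multipliers and Carath\'eodory's theorem} \cite{Rockafellar}]\label{thm:convex}\ 
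\begin{enumerate}
\item Let $u:\R^L_+\to\R\cup\{-\infty\}$ be concave and finite on $\R^L_{++}$, and let $b>0$. If $\bar x$ maximizes $u$ subject to $\one\cdot x\le b$, there is $\lambda\ge0$ such that $\bar x$ maximizes $u(x)-\lambda\,\one\cdot x$ on $\R^L_+$.
\item In a real vector space of dimension $d$, a non-negative combination of given vectors is a non-negative combination of at most $d$ of them.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Hall} \cite{Hall}]\label{thm:hall}
A finite indexed family of finite sets has distinct representatives if and only if, for every $s$, the union of any $s$ of its members has at least $s$ elements.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AMO} Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall.

\bibitem{DJR} Deride, J., Jofr\'e, A., and Rockafellar, R. T. (2023). Reaching an equilibrium of prices and holdings of goods through direct buying and selling. arXiv:2305.17577.

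\bibitem{DSS1993} Dubey, P., Sahi, S., and Shubik, M. (1993). Repeated trade and the velocity of money. \emph{Journal of Mathematical Economics}, 22:125--137.

\bibitem{DSS2018} Dubey, P., Sahi, S., and Shubik, M. (2018). Money as minimal complexity. \emph{Games and Economic Behavior}, 108. arXiv:1512.02317.

\bibitem{Eckalbar} Eckalbar, J. C. (1984). Money, barter, and convergence to the competitive allocation: Menger's problem. \emph{Journal of Economic Theory}, 32.

\bibitem{Feldman} Feldman, A. M. (1973). Bilateral trading processes, pairwise optimality, and Pareto optimality. \emph{Review of Economic Studies}, 40:463--473.

\bibitem{GoldmanStarr} Goldman, S. M. and Starr, R. M. (1982). Pairwise, $t$-wise, and Pareto optimalities. \emph{Econometrica}, 50:593--606.

\bibitem{Hall} Hall, P. (1935). On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30.

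\bibitem{Jevons} Jevons, W. S. (1875). \emph{Money and the Mechanism of Exchange}. Appleton.

\bibitem{Madden} Madden, P. J. (1975). Efficient sequences of non-monetary exchange. \emph{Review of Economic Studies}, 42.

\bibitem{OstroyStarr} Ostroy, J. M. and Starr, R. M. (1974). Money and the decentralization of exchange. \emph{Econometrica}, 42:1093--1113.

\bibitem{Riane} Riane, N. (2025). Rethinking Arrow--Debreu: A new framework for exchange. arXiv:2510.16003.

\bibitem{Rockafellar} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{Starr1972} Starr, R. M. (1972). The structure of exchange in barter and monetary economies. \emph{Quarterly Journal of Economics}, 86:290--302.

\bibitem{Starr1976} Starr, R. M. (1976). Decentralized nonmonetary trade. \emph{Econometrica}, 44:1087--1089.

\bibitem{UW} Upfal, E. and Wigderson, A. (1987). How to share memory in a distributed system. \emph{Journal of the ACM}, 34:116--127.

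\end{thebibliography}

\end{document}
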